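# Optimally Deflected Decision Rules for Distributionally Robust Optimization and their Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear optimization model of Goh and Sim, which has worst-case expectations in its objective and constraints and gives each recourse decision an arbitrary information set. They showed that their bi-deflected linear decision rule is no worse than a linear rule, and asked how to choose its deflection directions. We first answer this question by optimizing the rule and its directions in one convex program. Next, we compare deflected rules with the exact optimum, assuming nonnegative costs, a known mean, a covariance bound and unrestricted support. Under a balance condition with constant $\kappa$, the optimized rule is within a factor $3+3\kappa\sqrt{\ln 2Q}$, where $Q$ counts the bounds on the recourse. Without that condition it has no finite guarantee. We therefore develop a larger rule, which is never worse and is within a factor $2\Delta\theta$, up to a small additive term. Here $\Delta$ is the largest number of uncertainties observed by a decision with a finite bound, and $1/\theta$ is the least eigenvalue of the correlation matrix. If there are expectation constraints, both factors also multiply their recourse terms. Finally, unless P = NP, no polynomial-time method attains the factor $\Delta^{1-\epsilon}$ even when $\theta=1$, and the dependence on $\theta$ cannot be removed.

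## 1 Introduction

Decision rules make adaptive optimization tractable by restricting how decisions may depend on the uncertainties. Ben-Tal et al. [2] used linear decision rules (LDRs) for this purpose in robust optimization. Chen et al. [6] introduced segregated LDRs (SLDRs), which split the uncertainties into pieces, and deflected LDRs, which repair a violated bound by moving along a fixed direction. Goh and Sim [9] extended both ideas to a model with expectation constraints, two-sided bounds and arbitrary information sets. Their main comparison [9, Proposition 8] states that the resulting bi-deflected LDR (BDLDR) is no worse than the SLDR. They left open the optimal choice of directions, and did not bound the distance to the exact optimum.

Richer rules have since been obtained by lifting, in Georghiou et al. [7], Bertsimas et al. [5] and Thomä et al. [17], and by copositive programming, in Xu and Hanasusanto [20]. Affine rules are known to be exactly optimal for particular structures; see Georghiou et al. [8] and Murthy and Padmanabhan [12]. Approximation ratios are available for robust problems with nonnegative data and bounded uncertainty sets, from Bertsimas and Goyal [4], Ben-Tal et al. [1] and Thomä et al. [18]. On the negative side, Bertsimas et al. [3] showed that two-stage problems with two known moments are NP-hard, and Tsitsiklis and Athans [19] proved hardness for discrete decentralized decisions. We know of no published approximation guarantee under moment information that covers the arbitrary information sets and expectation constraints of [9].

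Our contributions are as follows.

1. We answer the open question of [9, Section 6.6], under its full model of uncertainty. The best directions solve a convex program (Theorem 1).

2. For the mean-covariance family and balanced recourse, we show that the optimized rule is within a factor $3+3\kappa\sqrt{\ln 2Q}$ of the optimum (Theorem 2). The order $\sqrt{\ln Q}$ is exact for our rules.

3. We introduce the axial deflected rule (ADR), which is no worse than the BDLDR with any directions. For the mean-covariance family and nonnegative costs, it is within a factor $2\Delta\theta$, up to a small additive term (Theorem 3). This factor does not otherwise depend on the size of the problem. The BDLDR can be infinitely worse with $\Delta=2$ and $\theta=1$.

4. We show that, unless P = NP, no polynomial-time method improves the exponent of $\Delta$ or removes the dependence on $\theta$ (Theorem 4).

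In items 2 and 3, the factor applies to the recourse term of the objective and of each expectation constraint.

Section 2 describes the model. Section 3 optimizes the deflection directions, and Section 4 develops the ADR. Section 5 gives the limits of tractable approximation, and Section 6 concludes. Proofs are collected in Appendices A, B and C.

**Notations** A tilde marks a random variable and a prime denotes transposition. We write $a^+=\max\{a,0\}$, $a^-=(-a)^+$ and $[N]=\{1,\dots,N\}$. The vector $e$ has all entries equal to one, $e^j$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. For complexity statements, the data are rational.

## 2 Linear Optimization with Arbitrary Information Sets

### 2.1 General Model

The uncertainty $\tilde z\in\Re^N$ has an unknown distribution in a family $\mathbb F$. We stack the recourse decisions of [9] into one rule $y:\Re^N\to\Re^m$, whose $i$th component observes the index set $I_i\subseteq[N]$. With $C_l(y)=\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}(d^{l\prime}y(\tilde z))$, the problem is

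$$
\begin{array}{rll}
Z^*=\inf\limits_{x\ge0,\ y(\cdot)} & c^{0\prime}x+C_0(y)\\
\text{s.t.} & c^{l\prime}x+C_l(y)\le b_l & \forall l\in[M]\\
& T(\tilde z)x+Uy(\tilde z)=v(\tilde z)\\
& \underline y\le y(\tilde z)\le\overline y\\
& y_i(z)\text{ depends only on }(z_j)_{j\in I_i} & \forall i\in[m].
\end{array}\tag{2.1}
$$

Here $T(z)=T^0+\sum_jz_jT^j$ and $v(z)=v^0+\sum_jz_jv^j$. The bounds $\underline y\le\overline y$ may be infinite. Rules are integrable, and constraints hold almost surely, under every $\mathbb P\in\mathbb F$.

We call $(x,y)$ *admissible* if it meets every requirement except possibly the $M$ expectation constraints. Costs are *nonnegative* if $d^l_iy_i\ge0$ for all $i$, all $l\ge0$ and all $y_i\in[\underline y_i,\overline y_i]$.

We list the finite bounds as

$$g_q(y)\triangleq\sigma_qy_{i(q)}-\ell_q\ge0,\qquad q\in[Q],$$

where $\sigma_q=1$ for a lower bound and $\sigma_q=-1$ for an upper bound.

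### 2.2 Model of Uncertainty

Theorem 1 allows all the information used in [9]: support, a set of means, covariance and directional deviations. The approximation guarantees concern the *mean-covariance family* $\mathbb F_\Sigma$. It consists of all distributions on $\Re^N$ with mean zero and covariance at most $\Sigma\succ0$ in the semidefinite order. We define $\theta\ge1$ as the least number with $\operatorname{diag}(\Sigma)\preceq\theta\Sigma$.

Any distribution with mean zero and finite covariance enters $\mathbb F_\Sigma$ once it is mixed with enough mass at the origin. In particular, every point is an atom of some member of $\mathbb F_\Sigma$, so constraints must hold at every $z\in\Re^N$.

For nonnegative costs, fixing the covariance at exactly $\Sigma$, as in [9], gives the same worst case. Indeed, the missing covariance can be supplied by a normal component of arbitrarily small weight.

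### 2.3 Segregated Rules and Bounds

A segregation $\zeta(z)$ cuts each coordinate at given breakpoints, and $z$ is an affine function of $\zeta(z)$. Let $\mathcal R$ be the space of SLDRs $r(z)=r^0+R\zeta(z)$ that respect the sets $I_i$. It contains the LDRs that respect these sets.

Goh and Sim enclose the support and the mean of $\zeta(\tilde z)$ in convex sets $\mathcal V$ and $\hat{\mathcal V}$. For $\mathbb F_\Sigma$, the set $\mathcal V$ is a box containing every $\zeta(z)$, and $\hat{\mathcal V}$ is the part of it that corresponds to $z=0$.

For a scalar SLDR $a$, let $\mu(a)$ be its supremum over $\hat{\mathcal V}$. Let $\pi(a)$ be the unified bound of [9, Theorem 4], built from the support bound and any others that are available. We use three facts from [9, Section 5].

- **(B1)** The functions $\mu$ and $\pi$ are convex, and $\mathrm E_{\mathbb P}(a)\le\mu(a)$ and $\mathrm E_{\mathbb P}(a^+)\le\pi(a)$ for all $\mathbb P\in\mathbb F$.
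- **(B2)** If $a\le0$ on $\mathcal V$, then $\pi(a)=0$.
- **(B3)** For $\mathbb F_\Sigma$ and $a(z)=a_0+h'z$, we have $\mu(a)=a_0$ and $\pi(a)\le\frac12\big(a_0+\sqrt{a_0^2+h'\Sigma h}\big)$.

## 3 Optimally Deflected Linear Decision Rules

### 3.1 BDLDR of Goh and Sim [9]

For each bound $q$, put $t_q(p)=\sigma_qp_{i(q)}$ and define the polyhedral cone

$$
\mathcal C_q=\left\{p\in\Re^m:\begin{array}{l}Up=0,\quad t_q(p)\ge0,\\ t_{q'}(p)\ge0\ \text{ whenever } i(q')\ne i(q),\\ p_i=0\ \text{ unless } I_i\supseteq I_{i(q)}\end{array}\right\}.
$$

A *direction* for $q$ is a vector $p\in\mathcal C_q$ with $t_q(p)=1$. These are the points of the polyhedra (6.25) and (6.26) of [9]. The following is [9, Proposition 7], stated for a general base rule.

**Proposition 1** *Let $u$ respect the information sets and satisfy the equality constraints. Let $p^q$ be a direction for each $q$ in a set $\mathcal D$, and suppose that $g_q(u)\ge0$ almost surely for $q\notin\mathcal D$. Then*

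$$\hat y=u+\sum_{q\in\mathcal D}g_q(u)^-\,p^q\tag{3.1}$$

*respects the information sets and satisfies the equalities and all bounds.*

**Proof:** See Appendix A.1.

The model of [9] groups the components into blocks and prices a direction by

$$\phi_l(p)=\sum_{\text{blocks }J}\Big(\sum_{i\in J}d_i^lp_i\Big)^+.$$

This function is convex and positively homogeneous, and it is at least $(d^{l\prime}p)^+$.

We call a bound *costless* if it has a direction with $\phi_l(p)=0$ for all $l$, which is a linear feasibility test. We always deflect a costless bound along such a direction, and omit it from the programs below. Let $\mathcal Q$ contain the other bounds, and let $\mathcal Q^\circ\subseteq\mathcal Q$ contain those that have a direction.

Let $\mathcal X$ be the convex set of pairs $(x,r)$, with $x\ge0$ and $r\in\mathcal R$, that satisfy the equalities identically and have $g_q(r)\ge0$ on $\mathcal V$ for $q\in\mathcal Q\setminus\mathcal Q^\circ$. For given directions $p$, model (6.30) of [9] reads

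$$
\begin{gathered}
Z_{BDLDR}(p)=\inf\{B_0:\ (x,r)\in\mathcal X,\ B_l\le b_l\ \forall l\in[M]\},\\
B_l=c^{l\prime}x+\mu(d^{l\prime}r)+\sum_{q\in\mathcal Q^\circ}\pi(-g_q(r))\,\phi_l(p^q),
\end{gathered}\tag{3.2}
$$

where terms with $\phi_l(p^q)=0$ are dropped.

### 3.2 Optimizing the Directions

Problem (3.2) is not jointly convex in $r$ and $p$. We replace each direction by a vector $w^q$ that records both the direction and the expected amount of deflection:

$$
\begin{array}{rll}
Z_{OD}=\inf & B_0\\
\text{s.t.} & B_l\le b_l & \forall l\in[M]\\
& (x,r)\in\mathcal X\\
& w^q\in\mathcal C_q,\quad \pi(-g_q(r))\le t_q(w^q) & \forall q\in\mathcal Q^\circ,
\end{array}\tag{3.3}
$$

where now $B_l=c^{l\prime}x+\mu(d^{l\prime}r)+\sum_{q\in\mathcal Q^\circ}\phi_l(w^q)$.

**Theorem 1** *Problem (3.3) is convex, and $Z_{OD}=\inf_pZ_{BDLDR}(p)$. If (3.3) has an optimal solution, optimal directions are given by $p^q=w^q/t_q(w^q)$, with any direction allowed when $t_q(w^q)=0$.*

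**Proof:** See Appendix A.2.

**Remark:** The substitution is a standard device for bilinear terms; see Gorissen et al. [10]. Apart from the epigraph of $\pi$, it adds only linear constraints. Thus (3.3) belongs to the same conic class as (3.2).

### 3.3 Example: Limitation of Fixed Directions

The heuristic (6.31) of [9] chooses directions that minimize the objective cost. Take $N=1$, $\Sigma=1$, full information, no segregation and

$$y_1+y_2-y_3=z,\qquad y_1+y_2-y_4=-z,\qquad y\ge0.$$

We minimize $\sup\mathrm E(y_2)$ subject to $\sup\mathrm E(y_1)\le0$.

The heuristic deflects $y_3$ and $y_4$ along $(1,0,1,1)$. Since $\mu(r_1)+\pi(-r_1)\ge0$, the expectation constraint then forces $r_3,r_4\ge0$ everywhere. This is impossible for affine functions with $r_4-r_3=2z$, so (3.2) is infeasible. In contrast, $r=(0,0,-z,z)$ and the direction $(0,1,1,1)$ give $Z_{OD}\le1$.

### 3.4 Comparison with the General Model

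For $\kappa>0$, we call the recourse *$\kappa$-balanced* if every bound has a direction $p^q$ and

$$\sum_{q\in[Q]}\phi_l(p^q)\,g_q(y)\le\kappa\,d^{l\prime}y\qquad\forall y\in[\underline y,\overline y],\ \forall l\ge0.\tag{3.4}$$

For example, suppose that the bounded variables are surplus and shortage pairs, each pair forming a block, and that all other variables are free and have no cost. Then (3.4) holds when the two unit costs of every pair are nonnegative and within a factor $\kappa-1$ of each other. Absolute-value costs give $\kappa=2$.

A *candidate* for one of our programs is a point that satisfies all its constraints except possibly $B_l\le b_l$.

**Theorem 2** *Let $\mathbb F=\mathbb F_\Sigma$ and $Q\ge1$, and let the recourse be $\kappa$-balanced. For every admissible $(x,y)$, Problem (3.3) has a candidate with the same $x$ such that*

$$B_l\le c^{l\prime}x+\big(3+3\kappa\sqrt{\ln2Q}\big)\,\mathrm E_{\mathcal N(0,\Sigma)}\big(d^{l\prime}y(\tilde z)\big)\qquad\forall l\ge0.$$

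*In particular, if $M=0$ and $c^0\ge0$, then $Z^*\le Z_{OD}\le(3+3\kappa\sqrt{\ln2Q})Z^*$.*

**Proof:** See Appendix A.3.

**Remark:** The covariance and the information sets are arbitrary, and the competing rule may even be tuned to the normal distribution. The proof combines Gaussian integration by parts with a smooth form of the truncation used by Nemirovski et al. [13] in semidefinite rounding.

## 4 Axial Deflected Decision Rules

### 4.1 Example: Limitation of the BDLDR

Let $N=2$ and $\mathbb F=\mathbb F_I$, the family with identity covariance bound. Free decisions $y_1$ and $y_2$ observe only $z_1$ and only $z_2$, respectively. The slacks $y_3,y_4\ge0$ observe both. We minimize $\sup\mathrm E(y_3+y_4)$ subject to

$$y_1+y_2-y_3=z_1+z_2,\qquad y_1+y_2-y_4=-z_1-z_2.$$

Choosing $y_1=|z_1|$ and $y_2=|z_2|$ shows that $Z^*\le4$.

A direction would have to be supported on the two slacks, so none exists. Any feasible SLDR therefore has $r_3+r_4\ge2\tau$ at the points $\zeta(\pm\tau e^1)$, for all $\tau>0$. The midpoint of these two points lies in $\hat{\mathcal V}$, so $\mu(r_3+r_4)=+\infty$. Hence $Z_{OD}=+\infty$ for every segregation.

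### 4.2 The Axial Deflected Rule

We add to the SLDR a piecewise-linear function of each coordinate, and use the variances to bound its cost. Such functions are the axial liftings of [7], and bounding costs through lifted moments follows [5].

Suppose that $\mathbb F\subseteq\mathbb F_\Sigma$. Fix a rational $\eta>0$ with $\eta^2\le\min_j\Sigma_{jj}$, an integer $L\ge0$, and the grid

$$\Gamma=\{0,\pm\eta,\pm2\eta,\pm4\eta,\dots,\pm\bar\tau\},\qquad\bar\tau=2^L\eta.$$

Let $\omega(\tau)$ interpolate $\tau^2$ linearly on $\Gamma$, with slopes $\pm2\bar\tau$ outside $[-\bar\tau,\bar\tau]$. Checking each interval gives $\omega(\tau)\le\frac98\tau^2+\frac14\eta^2$. Therefore

$$\mathrm E_{\mathbb P}(\omega(\tilde z_j))\le\nu_j\triangleq\tfrac32\Sigma_{jj}\qquad\forall\mathbb P\in\mathbb F.$$

Let $\mathcal S_j$ be the space of continuous piecewise-linear maps $s^j:\Re\to\Re^m$ with breakpoints in $\Gamma$, such that $s^j(0)=0$ and $s^j_i\equiv0$ whenever $j\notin I_i$. The base rule is

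$$u(z)=r(z)+\sum_js^j(z_j).$$

The variables are $x\ge0$, $r\in\mathcal R$, $s^j\in\mathcal S_j$, $w^q\in\mathcal C_q$, and scalars $a_{qj}$, $\alpha_{lj}$, $\beta_{lj}$ and $\gamma_{lj}\ge0$. Put

$$B_l=c^{l\prime}x+\mu(d^{l\prime}r)+\sum_j(\alpha_{lj}+\nu_j\gamma_{lj})+\sum_{q\in\mathcal Q}\phi_l(w^q).$$

We define $Z_{ADR}$ as the infimum of $B_0$ subject to $B_l\le b_l$ for $l\in[M]$ and

$$
\begin{array}{lll}
\text{(a)} & T(z)x+Uu(z)=v(z) & \forall z\in\Re^N\\
\text{(b)} & \sigma_qs^j_{i(q)}(\tau)\ge a_{qj} & \forall\tau\in\Re,\ q\in\mathcal Q,\ j\in[N]\\
\text{(c)} & \pi\big(-g_q(r)-\sum_ja_{qj}\big)\le t_q(w^q) & \forall q\in\mathcal Q\\
\text{(d)} & d^{l\prime}s^j(\tau)\le\alpha_{lj}+\beta_{lj}\tau+\gamma_{lj}\omega(\tau) & \forall\tau\in\Re,\ l\ge0,\ j\in[N].
\end{array}\tag{4.1}
$$

Conditions (a), (b) and (d) are checked at breakpoints and on end slopes, so they amount to polynomially many linear constraints. For $\mathbb F_\Sigma$, the whole problem is a second-order cone program.

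The ADR is the rule (3.1) in which we deflect the costless bounds, and deflect each $q$ with $t_q(w^q)>0$ along $w^q/t_q(w^q)$.

**Proposition 2** *For every candidate of (4.1), the pair formed by $x$ and the ADR $\hat y$ is admissible, and $c^{l\prime}x+C_l(\hat y)\le B_l$ for all $l$. Moreover, for every choice of directions $p$,*

$$Z^*\le Z_{ADR}\le Z_{OD}\le Z_{BDLDR}(p).$$

**Proof:** See Appendix B.1.

### 4.3 Comparison with the General Model

Let $\Delta=\max\{1,\max_q|I_{i(q)}|\}$. Free variables do not count towards $\Delta$, and $\Delta\le N$.

**Theorem 3** *Let $\mathbb F=\mathbb F_\Sigma$, let the costs be nonnegative, and let $\delta\in(0,1]$. One can compute $\eta$ and $L$, with $L$ polynomial in the input size and $\log(1/\delta)$, such that the following holds. For every admissible $(x,y)$, Problem (4.1) has a candidate with the same $x$ and*

$$B_l\le c^{l\prime}x+2\Delta\theta\,C_l(y)+\delta(1+\|x\|_1)\qquad\forall l\ge0.\tag{4.2}$$

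*In particular, suppose that $M=0$, $c^0\ge0$, and $Z^*$ can be approached with $\|x\|_1\le X$. Then*

$$Z^*\le Z_{ADR}\le2\Delta\theta\,Z^*+\delta(1+X).$$

**Proof:** See Appendix B.2.

**Remark 1:** The candidate has constant $r$ and $w=0$. The guarantee is therefore already attained by a linear program of polynomial size. The proof evaluates $y$ at dilated points on the coordinate axes, an idea related to the dominating simplices of [4, 1].

**Remark 2:** A feasible solution of (4.1) always satisfies the expectation constraints exactly. Theorems 2 and 3 compare it with every policy that meets these constraints with the stated margin.

**Remark 3:** If the information sets are nested, order the coordinates accordingly and write $\Sigma=GDG'$, with $G$ unit lower triangular and $D$ diagonal. The change of variables $z=G\xi$ preserves the information sets and gives $\theta=1$.

**Remark 4:** Polynomial decision rules admit no such guarantee. Minimize $\sup\mathrm E|\tilde z-u(\tilde z)|$ subject to $|u|\le K$, with $N=1$ and $\Sigma=1$. A bounded polynomial is constant and costs at least $1$, whereas clipping $z$ costs at most $1/(4K)$.

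By Proposition 2, the ADR also has the guarantee of Theorem 2. The next result shows that the order in $Q$ of that guarantee is exact for both rules.

**Proposition 3** *There are $2$-balanced instances with $\mathbb F=\mathbb F_I$, $M=0$ and arbitrarily large $Q$ such that $Z_{ADR}\ge\frac15\sqrt{\ln2Q}\,Z^*>0$ for every segregation and grid.*

**Proof:** See Appendix B.3.

## 5 Limits of Tractable Approximation

We now show that the form of the factor in Theorem 3 is forced by the model. A *$\rho$-approximation* is an algorithm that returns a number $Z$ with $Z^*\le Z\le\rho Z^*+\frac14$.

**Theorem 4** *Consider instances of (2.1) with $\mathbb F=\mathbb F_\Sigma$, nonnegative costs, no here-and-now decisions and $M=0$, in which every decision observes all but at most one of the uncertainties. Unless P = NP, there is no polynomial-time $\rho$-approximation in either of the following cases:*

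1. *$\Sigma=I$, $\Delta=N$ and $\rho=\Delta^{1-\epsilon}$, for any fixed $\epsilon\in(0,1)$;*
2. *$\Sigma$ is part of the input and $\rho=2^{f(N)}$, for any fixed polynomial $f$ with positive integer coefficients.*

**Proof:** See Appendix C.

**Remark:** On this class, Theorem 3 gives a polynomial-time $2\Delta\theta$-approximation. Part 1 shows that the exponent of $\Delta$ is optimal, and Part 2 shows that $\theta$ cannot be dropped. Part 1 uses symmetrization and Markov's inequality in the manner of Nisan and Szegedy [14]. Part 2 adapts the secret sharing scheme of Shamir [15].

## 6 Conclusions

We have shown that the directions of the BDLDR can be optimized by convex programming. For the mean-covariance family with nonnegative costs, we have also bounded the distance from deflected rules to the exact optimum, under arbitrary information sets. The general guarantee is optimal in its exponent of $\Delta$ unless P = NP.

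These guarantees do not cover bounded supports, uncertain means or costs of both signs. We have not determined the best dependence on $\theta$ or $\kappa$, nor whether another tractable method can improve on $\sqrt{\ln Q}$ for balanced recourse.

## Appendix A Proofs for Optimally Deflected Rules

### A.1 Proof of Proposition 1

The factor $g_q(u)^-$ depends only on the coordinates in $I_{i(q)}$, and $p_i^q\ne0$ only if $I_i\supseteq I_{i(q)}$. So the information sets are respected. The equalities persist because $Up^q=0$.

Fix a component $i$. Almost surely, the terms with $i(q)=i$ replace $u_i$ by its projection onto $[\underline y_i,\overline y_i]$. Every other term satisfies $\sigma_{q'}p^q_i\ge0$ for each bound $q'$ on component $i$, and so cannot create a violation. ∎

### A.2 Proof of Theorem 1

Convexity follows from (B1) and the convexity of $\phi_l$. Write $\pi_q=\pi(-g_q(r))\ge0$.

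Let $(x,r)$ be feasible in (3.2) for directions $p$, with finite objective. A bound $q\in\mathcal Q^\circ$ is not costless, so $\phi_l(p^q)>0$ for some $l$, which forces $\pi_q<\infty$. Put $w^q=\pi_qp^q$. Then $w^q\in\mathcal C_q$, $t_q(w^q)=\pi_q$ and $\phi_l(w^q)=\pi_q\phi_l(p^q)$. We obtain a feasible point of (3.3) with the same values $B_l$.

Conversely, let $(x,r,w)$ be feasible in (3.3). If $t_q(w^q)>0$, then $p^q=w^q/t_q(w^q)$ is a direction, and

$$\pi_q\phi_l(p^q)\le t_q(w^q)\phi_l(p^q)=\phi_l(w^q)\qquad\forall l.$$

If $t_q(w^q)=0$, then $\pi_q=0$, and any direction gives $\pi_q\phi_l(p^q)=0\le\phi_l(w^q)$. Thus $(x,r)$ is feasible in (3.2), with no larger objective. ∎

### A.3 Proof of Theorem 2

Put $\Lambda=\Sigma^{1/2}$ and $\beta=\sqrt{2\ln2Q}>1$. Let $\varphi$ be the standard normal density on $\Re^N$. In this proof $\mathrm E$ denotes expectation under $\varphi$, and $y$ is evaluated at $\Lambda\xi$. By the mixing observation of Section 2.2, $y$ is integrable against $(1+\|\xi\|)\varphi(\xi)$.

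**A family of densities.** For $A=(a^1,\dots,a^Q)$ with all $\|a^q\|\le1$, define

$$\psi_A(\xi)=\exp(-\beta^2)\sum_q2\cosh(\beta a^{q\prime}\xi),\qquad f_A=\frac{\varphi\exp(-\psi_A)}{\mathrm E\exp(-\psi_A)}.$$

We have $\mathrm E\psi_A\le2Q\exp(-\beta^2/2)=1$. By Jensen's inequality, $f_A\le\exp(1-\psi_A)\varphi\le3\varphi$. Furthermore,

$$\nabla f_A=-(\xi+\nabla\psi_A)f_A,\qquad\|\nabla\psi_A\|\le\beta\psi_A,\qquad|a^{q\prime}\xi|\le\beta+\frac{\ln\psi_A}{\beta}\le\beta(1+\psi_A).$$

Since $(1+2s)\exp(1-s)\le4$ for $s\ge0$, it follows that

$$|a^{q\prime}\nabla f_A|\le4\beta\varphi\quad\forall q,\qquad\|\nabla f_A\|\le3(\|\xi\|+\beta)\varphi.\tag{A.1}$$

**An affine rule.** Define

$$r_A(z)=\int y(\Lambda\xi)\big(f_A(\xi)-(\Lambda^{-1}z)'\nabla f_A(\xi)\big)\,d\xi.$$

The density $f_A$ is even, so integration by parts shows that this operation leaves affine functions unchanged. As $Uy(z)=v(z)-T(z)x$ is affine, $r_A$ satisfies the equalities.

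Suppose that $j\notin I_i$. Then $y_i(\Lambda\xi)$ is constant on every line parallel to $\Lambda^{-1}e^j$, while $(\Lambda^{-1}e^j)'\nabla f_A$ integrates to zero on such a line. By Fubini's theorem, the coefficient of $z_j$ in component $i$ vanishes. Hence $r_A\in\mathcal R$. All bounds have directions, so $(x,r_A)\in\mathcal X$.

**Choice of $A$.** We have $g_q(r_A(z))=m_q+h^q(A)'\Lambda^{-1}z$, where

$$m_q=\int g_q(y)f_A\ge0,\qquad h^q(A)=-\int g_q(y)\nabla f_A.$$

By (A.1) and dominated convergence, $h^q$ is continuous in $A$. Let $\Pi$ be the projection onto the unit ball. By Brouwer's theorem, the map $A\mapsto(\Pi(a^q+h^q(A)))_q$ has a fixed point.

At that point, $h^q$ is normal to the ball at $a^q$, which means $a^{q\prime}h^q=\|h^q\|$. Since $g_q(y)\ge0$, (A.1) gives $\|h^q\|\le4\beta\,\mathrm Eg_q(y)$. By (B3),

$$\pi_q\triangleq\pi(-g_q(r_A))\le\tfrac12\Big(\sqrt{m_q^2+\|h^q\|^2}-m_q\Big)\le2\beta\,\mathrm Eg_q(y).$$

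Condition (3.4) implies $d^{l\prime}y\ge0$, so $\mu(d^{l\prime}r_A)=\int d^{l\prime}y\,f_A\le3\,\mathrm E(d^{l\prime}y)$. Take $w^q=\pi_qp^q$ and apply (3.4):

$$B_l-c^{l\prime}x\le3\,\mathrm E(d^{l\prime}y)+2\beta\sum_q\phi_l(p^q)\,\mathrm Eg_q(y)\le(3+2\beta\kappa)\,\mathrm E(d^{l\prime}y).$$

Finally, $2\beta\le3\sqrt{\ln2Q}$. The last assertion of the theorem follows from $\mathcal N(0,\Sigma)\in\mathbb F_\Sigma$, together with Proposition 2 for the lower bound. ∎

## Appendix B Proofs for the Axial Deflected Rule

### B.1 Proof of Proposition 2

By (b), $g_q(u)\ge g_q(r)+\sum_ja_{qj}$. By (c) and (B1), $\mathrm E_{\mathbb P}(g_q(u)^-)\le t_q(w^q)$ for all $\mathbb P\in\mathbb F$. Thus the bounds with $t_q(w^q)=0$ hold almost surely, and Proposition 1 applies. The rule has linear growth, so it is integrable.

By (d) and the zero mean, $\mathrm E_{\mathbb P}(d^{l\prime}s^j(\tilde z_j))\le\alpha_{lj}+\nu_j\gamma_{lj}$. Deflecting $q\in\mathcal Q$ adds at most $t_q(w^q)(d^{l\prime}p^q)^+\le\phi_l(w^q)$ to the expected cost. Deflecting a costless bound does not increase it. Hence $c^{l\prime}x+C_l(\hat y)\le B_l$, and $Z^*\le Z_{ADR}$.

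Given a feasible point of (3.3), set all $s^j,a_{qj},\alpha_{lj},\beta_{lj},\gamma_{lj}$ to zero, and set $w^q=0$ for $q\in\mathcal Q\setminus\mathcal Q^\circ$. For these $q$, condition (c) holds by (B2). The values $B_l$ are unchanged, so $Z_{ADR}\le Z_{OD}$. The last inequality is Theorem 1. ∎

### B.2 Proof of Theorem 3

Take $\eta=\min\{1,\min_j\Sigma_{jj}\}$, and let $(x,y)$ be admissible.

**End slopes.** For each $j$, consider the polyhedron of pairs $(\tau,w)$ with

$$T(\tau e^j)x+Uw=v(\tau e^j),\qquad\underline y\le w\le\overline y,\qquad w_i=y_i(0)\ \text{ if }j\notin I_i.$$

It contains $(\tau,y(\tau e^j))$ for every real $\tau$, so it has recession directions $(\pm1,p^{j\pm})$. These satisfy

$$Up^{j\pm}=\pm(v^j-T^jx),\qquad t_q(p^{j\pm})\ge0\ \ \forall q,\qquad p_i^{j\pm}=0\ \text{ if }j\notin I_i.$$

Choose basic solutions of these systems. By Cramer's rule, $|d^{l\prime}p^{j\pm}|\le H(1+\|x\|_1)$ for all $l$ and $j$, where $H$ is computable from the data and has polynomial bit length. We take the least $L\ge0$ such that

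$$\bar\tau\ge\Big(\sum_j\nu_j\Big)\max\{8/\eta,\ H/\delta\}.\tag{B.1}$$

**The rule.** Put $r\equiv y(0)$, $w=0$ and

$$s^j(\tau)=\frac{y(\Delta\tau e^j)-y(0)}{\Delta}\qquad\forall\tau\in\Gamma.$$

Interpolate linearly, and set $s^j(\pm(\bar\tau+h))=s^j(\pm\bar\tau)+hp^{j\pm}$ for $h>0$. Then $s^j\in\mathcal S_j$ and $Us^j(\tau)=\tau(v^j-T^jx)$, which gives (a).

Set $a_{qj}=-g_q(y(0))/\Delta$ for $j\in I_{i(q)}$, and $a_{qj}=0$ otherwise. Condition (b) holds on $\Gamma$ because $g_q(y)\ge0$, and elsewhere by interpolation and $t_q(p^{j\pm})\ge0$. Condition (c) follows from (B2), since

$$g_q(r)+\sum_ja_{qj}=\big(1-|I_{i(q)}|/\Delta\big)\,g_q(y(0))\ge0.$$

**The cost on the grid.** Fix $l$, and write $d=d^l$ and $C=C_l(y)$. Condition (d) can always be met, so we may assume $C<\infty$. Let $(\alpha_j,\beta_j,\gamma_j)$ solve the linear program

$$V_j=\min\{\alpha+\nu_j\gamma:\ \gamma\ge0,\ \ \alpha+\beta\tau+\gamma\tau^2\ge d's^j(\tau)\ \ \forall\tau\in\Gamma\}.$$

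The constraint at $\tau=0$ shows that $V_j\ge0$. By duality, $V_j=\mathrm E(d's^j(\tilde\tau_j))$ for some random variable $\tilde\tau_j$ on $\Gamma$ with mean zero and variance at most $\nu_j$. With $n_i=|I_i|$, we get

$$d'y(0)+\sum_jV_j=\sum_i\Big[\Big(1-\frac{n_i}\Delta\Big)d_iy_i(0)+\frac1\Delta\sum_{j\in I_i}\mathrm E\big(d_iy_i(\Delta\tilde\tau_je^j)\big)\Big].\tag{B.2}$$

If $d_i\ne0$, nonnegativity of the costs requires $y_i$ to have a finite bound, so $n_i\le\Delta$.

Let $\tilde\chi_j$ be Bernoulli variables with mean $\lambda=2/(3\Delta^2\theta)$, and take all the $\tilde\chi_j$ and $\tilde\tau_j$ independent. The vector $\tilde\xi$ with components $\Delta\tilde\chi_j\tilde\tau_j$ has mean zero and covariance at most $\operatorname{diag}(\Sigma)/\theta\preceq\Sigma$. Its distribution therefore lies in $\mathbb F_\Sigma$.

Since $d_iy_i\ge0$, we may keep only the events on which at most one $\tilde\chi_j$ with $j\in I_i$ is nonzero:

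$$\mathrm E(d_iy_i(\tilde\xi))\ge(1-\lambda)^{n_i}d_iy_i(0)+\lambda(1-\lambda)^{n_i-1}\sum_{j\in I_i}\mathrm E\big(d_iy_i(\Delta\tilde\tau_je^j)\big).$$

Here $(1-\lambda)^{n_i}\ge1-n_i/\Delta$. Also $(\Delta-1)\lambda\le\frac16$, so

$$\lambda(1-\lambda)^{n_i-1}\ge\tfrac56\lambda=\frac5{9\Delta^2\theta}.$$

Comparing with (B.2) term by term yields

$$d'y(0)+\sum_jV_j\le\tfrac95\Delta\theta\,\mathrm E(d'y(\tilde\xi))\le\tfrac95\Delta\theta\,C.\tag{B.3}$$

**The cost beyond the grid.** On $\Gamma$ we have $d's^j\ge-d'y(0)\ge-C$. The constraints at $\tau=\pm\eta$, with $\eta^2\le\nu_j$ and (B.3), then give

$$|\beta_j|\eta\le V_j+C\le3\Delta\theta C.$$

Set $\alpha_{lj}=\alpha_j$, $\beta_{lj}=\beta_j$ and

$$\gamma_{lj}=\gamma_j+\frac{|\beta_j|+H(1+\|x\|_1)}{2\bar\tau}.$$

Condition (d) now holds on $\Gamma$, and between grid points by linearity. It holds beyond $\pm\bar\tau$ by comparison of the end slopes. By (B.1), the increase in the $\gamma_j$ adds at most $\frac15\Delta\theta C+\delta(1+\|x\|_1)$ to $B_l$. Together with (B.3), this proves (4.2). The final assertion follows by taking the infimum over $(x,y)$. ∎

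### B.3 Proof of Proposition 3

Let the columns $U_1,\dots,U_Q$ of $U$ form a symmetric $\frac12$-net of the unit sphere in $\Re^N$, with $N\le Q\le2\cdot5^N$. Minimize $\sup\mathrm E(e'y)$ subject to $Uy=z$ and $y\ge0$, with full information. Pairing opposite columns shows that the recourse is $2$-balanced.

The convex hull of the columns contains the ball of radius $\frac12$. The least-norm optimal recourse therefore satisfies $e'y(z)\le2\|z\|$, and $Z^*\le2\sqrt N$. Also $Z^*>0$, because every feasible rule has $e'y(z)\ge\|z\|$.

Let $\tilde z$ be uniform on $\{-1,1\}^N$. The base rule of an ADR is separable, so on this set $u_q(z)=m_q+h^{q\prime}z$. The equalities give $\sum_qU_qh^{q\prime}=I$, and taking traces yields $\sum_q\|h^q\|\ge N$.

Every direction has $e'p^q\ge2$, since the other unit columns must cancel $U_q$. By symmetry, $\mathrm E|u_q|\ge\mathrm E|h^{q\prime}\tilde z|$, and Khinchin's inequality [16] states that $\mathrm E|h'\tilde z|\ge\|h\|/\sqrt2$. Hence

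$$B_0\ge\mathrm E(e'\hat y)\ge\sum_q\mathrm E(u_q+2u_q^-)=\sum_q\mathrm E|u_q|\ge N/\sqrt2.$$

The ratio to $Z^*$ is at least $\sqrt{N/8}$, and $\ln2Q\le3N$. ∎

## Appendix C Proofs of the Hardness Results

### C.1 Lemma: Encoding a Graph in the Information Sets

Let $G$ be a graph on the coordinates. We *restrict* a fully informed decision $u$ by $G$ as follows. For each edge $\{a,b\}$, we add two free decisions of zero cost, one that does not observe $z_a$ and one that does not observe $z_b$. We require their sum to equal $u$.

**Lemma 1** *Every function of the coordinates in one independent set of $G$ satisfies this restriction. Conversely, if $u$ satisfies it, then*

$$u=\sum_{A\text{ independent}}u_A,\qquad u_A(z)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}u(z^B),$$

*where $z^B$ is obtained from $z$ by setting the coordinates outside $B$ to zero.*

**Proof:** An independent set omits an endpoint of each edge, which proves the first claim. By Möbius inversion, $u$ is the sum of the $u_A$ over all $A\subseteq[N]$. Suppose that $A$ contains an edge $\{a,b\}$, and split $u$ into the two summands of that edge. The alternating sum of the first vanishes on pairing the sets $B$ that differ only in $a$. That of the second vanishes in the same way with $b$. ∎

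Both reductions minimize $\sup\mathrm E(y^++y^-)$, where $y^+,y^-\ge0$ are fully informed decisions and

$$y^+-y^-=a'z-u,\qquad-K\le u\le K.$$

This amounts to minimizing $\sup\mathrm E|a'\tilde z-u|$. We write $[s]_K$ for the projection of $s$ onto $[-K,K]$, and use the inequality

$$|s-[s]_K|\le s^2/(4K).\tag{C.1}$$

### C.2 Proof of Theorem 4, Part 1

We may take $\epsilon$ rational. By Håstad [11] and Zuckerman [21], it is NP-hard to distinguish $N$-vertex graphs that have an independent set of size at least $N^{1-\epsilon/4}$ from those that have none larger than $N^{\epsilon/4}$.

Identify the vertices with the integers modulo $N$. Put

$$k=\lceil N^{\epsilon/4}\rceil,\qquad K=\frac{N\lfloor\sqrt N\rfloor}{4k^2},\qquad a=e,\qquad\Sigma=I.$$

Require $u=\sum_{c=1}^Nu^c$, where the free decision $u^c$ is restricted by the cyclic shift of $G$ by $c$. The instance has polynomial size and $\Delta=N$.

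**A large independent set.** Let $A$ be independent, with $|A|\ge N^{1-\epsilon/4}$. Put

$$S_c=\frac1{|A|}\sum_{j\in A+c}z_j,\qquad u^c=[S_c]_{K/N}.$$

Then $\sum_cS_c=e'z$ and $|u|\le K$. Also $\mathrm E(S_c^2)\le1/|A|$ throughout $\mathbb F_I$. By (C.1),

$$Z^*\le\frac{N^2}{4K|A|}\le8N^{3\epsilon/4-1/2}.$$

**No large independent set.** By Lemma 1, a feasible $u$ is a sum of functions of at most $k$ coordinates each. Let $\tilde\chi$ have independent Bernoulli components with mean $\lambda$. For fixed $\tau$, the function $F(\lambda)=\mathrm E\,u(\tau\tilde\chi)$ is a polynomial of degree at most $k$, bounded by $K$ on $[0,1]$. Markov's inequality for polynomials gives

$$\Big|\sum_j\big(u(\tau e^j)-u(0)\big)\Big|=|F'(0)|\le2k^2K.$$

Applying this with $\tau=\pm\sqrt N$, we obtain

$$\sum_j\big(u(\sqrt Ne^j)-u(-\sqrt Ne^j)\big)\le4k^2K\le N^{3/2}.$$

The uniform distribution on the points $\pm\sqrt Ne^j$ has mean zero and covariance $I$. Under it,

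$$\mathrm E|e'\tilde z-u|\ge\frac{2N^{3/2}-N^{3/2}}{2N}=\frac{\sqrt N}2.$$

An $N^{1-\epsilon}$-approximation would return at most $8N^{1/2-\epsilon/4}+\frac14$ in the first case, and at least $\sqrt N/2$ in the second. For large $N$ it would distinguish the two. ∎

### C.3 Proof of Theorem 4, Part 2

Given a graph $G$ on $[N]$ and $2\le k\le N$, it is NP-hard to decide whether $G$ has an independent set of size $k$.

Let $V$ be the $N\times(k-1)$ matrix with entries $V_{ji}=j^i$. Since Vandermonde matrices are nonsingular, the following vectors exist.

- For $|A|=k$, there is $a^A$ supported on $A$ with $e'a^A=1$ and $V'a^A=0$.
- For $|A|<k$, there is $h^A$ with $(Vh^A)_j=1$ for all $j\in A$.

By Cramer's rule, they can be chosen with $\ell_1$-norm at most $D$, for a computable integer $D$ of polynomial bit length. Put

$$K=16\cdot2^{f(N)},\qquad S=2\cdot3^NKD,\qquad a=a^{[k]},\qquad\Sigma=S^2VV'+ee'+(KD)^{-2}I,$$

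and restrict $u$ by $G$. All data have polynomial bit length.

**An independent set $A$ of size $k$.** Take $u=[a^{A\prime}z]_K$. The vector $a-a^A$ is orthogonal to $e$ and to the columns of $V$. Throughout $\mathbb F_\Sigma$ we therefore have

$$\mathrm E\big((a-a^A)'\tilde z\big)^2\le4/K^2,\qquad\mathrm E(a^{A\prime}\tilde z)^2\le2.$$

By (C.1), $Z^*\le2/K+1/(2K)\le3/K$.

**No independent set of size $k$.** Let $\tilde z=V\tilde\xi+\tilde se$, where $\tilde\xi$ is uniform on $[-S,S]^{k-1}$ and $\tilde s$ is an independent uniform sign. This distribution lies in $\mathbb F_\Sigma$, and $a'\tilde z=\tilde s$.

Consider a term $u_A$ of Lemma 1. It has $|A|<k$ and $|u_A|\le2^{|A|}K$. On the coordinates in $A$, changing $\tilde s$ from $-1$ to $1$ has the same effect as shifting $\tilde\xi$ by $2h^A$. That shift changes the distribution of $\tilde\xi$ by at most $D/S$ in total variation. Hence

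$$|\mathrm E(\tilde s\,u_A(\tilde z))|\le2^{|A|}KD/S.$$

Summing over $A$ gives $|\mathrm E(\tilde s\,u)|\le3^NKD/S=\frac12$. Consequently,

$$\mathrm E|\tilde s-u|\ge\mathrm E\big(\tilde s(\tilde s-u)\big)\ge\tfrac12.$$

A $2^{f(N)}$-approximation would return at most $\frac3{16}+\frac14<\frac12$ in the first case, and at least $\frac12$ in the second. It would therefore decide the independent set problem. ∎
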